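# Minimax Limits on Weight Choice in Semiparametric Portfolio Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Linton and Lu (2015) construct a dynamic portfolio by averaging the portfolios that are optimal given one conditioning variable at a time, and they state that the best averaging weights can be estimated at the root-$T$ rate. We study how far this conclusion extends. The numbers of assets and conditioning variables are fixed, returns are bounded, the data are geometrically absolutely regular, the utility is strongly concave, and the density-weighted marginal first-order conditions are non-degenerate and twice differentiable in the conditioning variable. When short sales are prohibited, the minimax rate for the weights is exactly $T^{-2/5}(\log T)^{-3/5}$, even for a smooth utility. When they are allowed and the utility has Hölder smoothness $\beta\in[2,3]$, the rate $T^{-1/2}+\{T^{-2/5}(\log T)^{-3/5}\}^{\beta-1}$ is attainable, and it cannot be improved for utilities with a shortfall penalty of order $\beta$. For $\beta\ge 9/4$ we construct an asymptotically normal estimator. For shortfall utilities with $2<\beta<9/4$, every estimator fails to be root-$T$ consistent in some fixed market that satisfies the assumptions of the original theorem.

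## 1 Introduction

An investor who conditions on many forecasting variables must either restrict the model or face the curse of dimensionality. Brandt (1999) estimates the optimal portfolio by smoothing its conditional first-order condition, which works well only when there are few variables. Chen, Li, Linton and Lu (2015), henceforth CLLL, solve one such problem for each variable and then choose the affine combination of the solutions with the highest expected utility. Their method builds on the marginal regression averaging of Li, Linton and Lu (2015); see also Chen, Li, Linton and Lu (2018).

Theorem 4.1 of CLLL states that the estimated averaging weights are root-$T$ asymptotically normal. It allows short selling and asks the utility for two continuous derivatives. In their conclusion, CLLL observe that short-sale constraints can be added at a computational cost. We show that these constraints also have a statistical cost, and that two derivatives are not enough. Both limitations apply to every estimator.

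We keep the numbers of assets and conditioning variables fixed. We assume bounded returns, geometric absolute regularity, a strongly concave utility, and non-degenerate marginal first-order conditions with $s\ge2$ derivatives in the conditioning variable. Put
$$\varepsilon_T=T^{-s/(2s+1)}(\log T)^{-(s+1)/(2s+1)}. \tag{1.1}$$
Without short sales, and for a smooth utility, $\varepsilon_T$ is the exact minimax rate for the weights and for the expected utility of the averaged portfolio. The expected utility of each marginal portfolio remains root-$T$ estimable, so the loss arises in the averaging step. With short sales, the critical smoothness of the utility is $2+1/(2s)$, which is $9/4$ in the case $s=2$ considered by CLLL. Asymptotically normal estimation is possible at and above this value. Below it, uniform root-$T$ estimation is impossible for utilities with the downside penalties of Fishburn (1977).

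The closest lower bound for averaging weights that we know is that of Wan, Fang and Jiang (2025), whose candidate models are parametric. Hirano and Porter (2012) show that non-differentiability excludes regular estimation, which does not by itself exclude the root-$T$ rate. Our tools come from functional estimation. Moment-matching priors and unbiased estimation of approximating polynomials are due to Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020), who treat norms of a Gaussian signal. The exponent $1+1/(2s)$ appears in the theory of smooth functionals in white noise (Ibragimov, Nemirovski and Khasminskii, 1986). Our estimator also borrows Fourier smoothing (Zhou and Li, 2019), Taylor expansion with split samples (Koltchinskii and Li, 2023), and truncation across resolutions (Kerkyacharian and Picard, 1996; Robins, Li, Tchetgen and van der Vaart, 2008). These results do not cover the present parameter, which is defined by two nested optimisations over an unknown joint distribution. The new steps are the construction of markets in which the non-smoothness survives both optimisations, and a reduction of the first optimisation to finitely many conditional means.

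Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 gives estimators that attain them. Section 5 concludes. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2 Model averaging of marginal portfolios

Fix integers $n,J,s\ge2$. We observe $Z_t=(\mathbf X_{t-1},\mathbf R_t)$, $t=1,\dots,T$, where $\mathbf X_{t-1}\in[0,1]^J$ and $\mathbf R_t$ is the vector of gross returns on $n$ assets. We drop the time index for a generic observation. Let $Y=(R_1-R_n,\dots,R_{n-1}-R_n)^\top$, so that positions $w\in\mathbb R^{n-1}$ in the first $n-1$ assets give wealth $R_n+w^\top Y$.

Positions lie in a closed convex set $\mathcal C$. CLLL take $\mathcal C=\mathbb R^{n-1}$, and a ban on short sales corresponds to $\mathcal C_+=\{w\ge0:\sum_iw_i\le1\}$. With $f_j$ the density of $X_j$ and $u$ the known utility, define
$$Q_j(w,x)=f_j(x)\,\mathsf E[u(R_n+w^\top Y)\mid X_j=x],\qquad \psi_j=\nabla_wQ_j .$$
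The $j$-th marginal optimal portfolio is $w_j(x)=\arg\max_{w\in\mathcal C}Q_j(w,x)$. Put $r_j=w_j(X_j)^\top Y$ and $r=(r_1,\dots,r_J)^\top$. The expected utility of an average, and its gradient, are
$$U(a)=\mathsf E\,u(R_n+a^\top r),\qquad \Psi(a)=\mathsf E[r\,\dot u(R_n+a^\top r)].$$
The parameters of interest are
$$a_0=\arg\max_{a\in\mathcal A}U(a),\qquad U^*=U(a_0).$$
Here $\mathcal A$ is either the hyperplane $\{\sum_ja_j=1\}$, as in CLLL, or the unit simplex, which keeps the averaged portfolio in $\mathcal C$. Unless stated otherwise, the results hold for both choices.

The utility always satisfies Assumption 1 in Appendix A. We write $\mathcal P$ for the set of laws satisfying Assumptions 2–4 with a given constant $L$.

## 3 Lower bounds

We consider two settings.

* **Setting (i).** $\mathcal C=\mathcal C_+$, $u$ is infinitely differentiable near $1$, and $\dot u(1)>0$.
* **Setting (ii).** $\mathcal C=\mathbb R^{n-1}$, and $u$ has smoothness $\beta\in[2,3]$ in the sense of Assumption 1. Near $v=1$,
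$$u(v)=u_0(v)-\kappa(1-v)_+^{\beta}, \tag{3.1}$$
where $\kappa>0$, $u_0$ is infinitely differentiable and $\dot u_0(1)>0$.

The penalty in (3.1) is a lower partial moment, and $\beta=2$ gives the semivariance.

**THEOREM 3.1.** *Let $L$ be sufficiently large, depending on $n,J,s$ and $u$. There is $c>0$ for which the following hold, with infima over all estimators.*

*(i) In setting (i),*
$$\liminf_{T\to\infty}\ \inf_{\tilde a}\ \sup_{P\in\mathcal P}P\big(\|\tilde a-a_0\|\ge c\,\varepsilon_T\big)\ge 1/3 .$$
*The same bound holds for estimating $U^*$.*

*(ii) In setting (ii),*
$$\liminf_{T\to\infty}\ \inf_{\tilde a}\ \sup_{P\in\mathcal P}P\big(\|\tilde a-a_0\|\ge c\,(T^{-1/2}+\varepsilon_T^{\beta-1})\big)\ge 1/3 .$$

In the markets used for (i), the risk premium given $X_1$ is close to zero on an interval. The constraint binds on part of this interval, and the data cannot tell which part. This has a second-order effect on the marginal investor but a first-order effect on the average.

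In the markets used for (ii), one variable recommends a long position and the others recommend short positions. The uncertain recommendations stay away from the kink of the utility. However, the recommendations cancel on an event of positive probability, and there the averaged portfolio sits at the kink.

A minimax bound allows the unfavourable law to change with $T$, so it cannot contradict a limit theorem for a fixed law. The next result removes this qualification.

**THEOREM 3.2.** *Consider setting (i), or setting (ii) with $2<\beta<2+1/(2s)$, and let $L$ be sufficiently large. For every sequence of estimators $\tilde a_T$ there is a law $P\in\mathcal P$, not depending on $T$, under which $\sqrt T(\tilde a_T-a_0)$ is not bounded in probability.*

All the laws used in these theorems have i.i.d. $Z_t$, independent uniform conditioning variables and an additive conditional mean of returns. In setting (ii), their marginal portfolios have $s$ continuous derivatives. When also $\beta>2$, they satisfy Assumptions 1–3 of CLLL, and the matrix $\boldsymbol\Delta_1$ of that paper is non-singular. Taking $s=2$ and $2<\beta<9/4$, we conclude that Theorem 4.1 of CLLL needs a further assumption. No choice of kernel, bandwidth or bias correction can replace it.

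## 4 Weight choice attaining the bounds

Let $u$ have smoothness $\beta$. Put $\alpha=\beta-1$ if $\mathcal C=\mathbb R^{n-1}$, and $\alpha=1$ otherwise. Take $N=\lfloor T/4\rfloor$ or $N=\lfloor T/\log T\rfloor$, and set
$$h=(\log N/N)^{1/(2s+1)},\qquad \rho=h^s,\qquad m=\lfloor\eta\log N\rfloor,\qquad \sigma=A\rho/m .$$
Thus $\sigma\asymp\varepsilon_N$. The constant $\eta\le 1$ is small, while $A$ and the constants $C_0,C_1$ below are large. They depend only on $n,J,s,L$ and $u$.

Divide the sample into consecutive blocks separated by gaps of length $\lceil\log^2T\rceil$. The block $B_0$ has length $N$, the blocks $B_1,\dots,B_m$ have length $\lfloor N/m\rfloor$, and two blocks $B',B''$ of equal length take up the rest. Write $\mathbb E_B$ for the sample mean over $B$.

For $l\ge1$, let $K_l$ be the kernel of the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree less than $s$ on $2^{l-1}\lceil1/h\rceil$ equal cells. Let $K_*$ be the corresponding kernel for piecewise constants on $\lceil T^{3/5}\rceil$ equal cells.

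*Step 1: preliminary estimates.* Put
$$\bar Q_j(w,x)=\mathbb E_{B_0}[K_1(x,X_j)u(R_n+w^\top Y)],$$
and define $\tilde Q_j$ in the same way with $K_*$. Let $\bar w_j(x)$ maximise $\bar Q_j(\cdot,x)$ over $\mathcal C\cap\{\|w\|\le L\}$, and put $\bar\psi_j(x)=\nabla_w\bar Q_j(\bar w_j(x),x)$. Let $\bar a$ maximise $\mathbb E_{B_0}u(R_n+\sum_ja_j\bar w_j(X_j)^\top Y)$ over $\mathcal A\cap\{\|a\|\le C_0\}$.

*Step 2: reduction to conditional means.* For $\xi_j\in\mathbb R^{n-1}$, define
$$\Gamma_{jx}(\xi_j)=\arg\max_{w\in\mathcal C}\Big\{\tilde Q_j(w,x)+\big[\xi_j+\bar\psi_j(x)-\nabla_w\tilde Q_j(\bar w_j(x),x)\big]^\top w\Big\}.$$
We shall show that this known map sends
$$\xi_j(x)=\psi_j(\bar w_j(x),x)-\bar\psi_j(x)$$
to within $o(T^{-1/2})$ of $w_j(x)$. For an observation $Z$, put $r_j(\xi)=\Gamma_{jX_j}(\xi_j)^\top Y$ and
$$g_Z(\xi,b)=\chi(\xi,b)\,r(\xi)\,\dot u\big(R_n+(\bar a+b)^\top r(\xi)\big).$$
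Here $\chi$ is smooth, compactly supported and equal to one on the unit ball. Fix an even Schwartz function with integral one whose Fourier transform is supported in the unit ball. Let $g_Z^\sigma$ be the convolution of $g_Z$ with this function at scale $\sigma$.

*Step 3: estimation of the gradient.* For $1\le i\le m$ and $l\ge1$, let $\hat\psi^i_l(\mathbf x)$ stack the vectors
$$\mathbb E_{B_i}\big[K_l(x_j,X_j)\,Y\dot u(R_n+\bar w_j(x_j)^\top Y)\big],\qquad j=1,\dots,J.$$
Let $\hat\psi^i_0(\mathbf x)=\bar\psi(\mathbf x)$ stack the $\bar\psi_j(x_j)$. Define $\hat\psi'$ like $\hat\psi^i_l$, using $B'$ and $K_*$. Put
$$\zeta^i_l=(\hat\psi^i_l-\hat\psi^i_{l-1},\ b\,1\{l=1\}),\qquad \zeta'=(\hat\psi'-\bar\psi,\ b).$$
With these functions evaluated at $\mathbf X$, form
$$\mathbb E_{B''}\Big[g_Z^\sigma(0)+Dg_Z^\sigma(0)[\zeta']+\sum_{k=2}^m\frac1{k!}\sum_{\substack{l_1,\dots,l_k\ge1\\ l_1+\dots+l_k\le m}}D^kg_Z^\sigma(0)[\zeta^1_{l_1},\dots,\zeta^k_{l_k}]\Big]. \tag{4.1}$$
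Let $\hat\Psi(\bar a+b)$ be the average of (4.1) and its version with $B'$ and $B''$ exchanged.

*Step 4: the weights.* Let $\hat a$ minimise $\|a-\mathrm{Proj}_{\mathcal A}(a+\hat\Psi(a))\|$ over
$$\mathcal B=\mathcal A\cap\{\|a-\bar a\|\le2C_1\rho\}.$$
Optimisers are selected measurably, and we set $\hat a=\bar a$ if some $\tilde Q_j(\cdot,x)$ is not strongly concave.

**THEOREM 4.1.** *Let $u$ satisfy Assumption 1 with smoothness $\beta$, let $\mathcal C$ be any closed convex set, and take $N=\lfloor T/4\rfloor$. Uniformly over $\mathcal P$,*
$$\|\hat a-a_0\|=O_P(T^{-1/2}+\varepsilon_T^{\alpha}).$$
*Also uniformly over $\mathcal P$, $U^*$ can be estimated at this rate, and each $\mathsf E\,u(R_n+r_j)$ can be estimated at the rate $T^{-1/2}$.*

Hence all the bounds in Theorem 3.1 are sharp, including their logarithmic factors.

We next give the limit distribution in the unconstrained problem. Let $R^0=R_n+a_0^\top r$, let $e_j$ be the $j$-th unit vector, and define
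$$G_j=\{e_j\dot u(R^0)+a_{0j}\,r\,\ddot u(R^0)\}Y^\top,\qquad \Lambda_j(x)=-\mathsf E[YY^\top\ddot u(R_n+r_j)\mid X_j=x],$$
$$\phi(Z)=r\dot u(R^0)-\Psi(a_0)+\sum_{j=1}^J\mathsf E[G_j\mid X_j]\,\Lambda_j(X_j)^{-1}Y\dot u(R_n+r_j).$$
Let the columns of the $J\times(J-1)$ matrix $\mathbf B$ span $\{v:\sum_jv_j=0\}$, and put
$$\Pi=\mathbf B\{-\mathbf B^\top\mathsf E[rr^\top\ddot u(R^0)]\mathbf B\}^{-1}\mathbf B^\top.$$

**THEOREM 4.2.** *Let $u$ satisfy Assumption 1 with smoothness $\beta\ge2+1/(2s)$. Let $\mathcal C=\mathbb R^{n-1}$, let $\mathcal A$ be the hyperplane, and take $N=\lfloor T/\log T\rfloor$. For every fixed $P\in\mathcal P$,*
$$\sqrt T(\hat a-a_0)=\frac1{\sqrt T}\sum_{t=1}^T\Pi\phi(Z_t)+o_P(1)\ \xrightarrow{d}\ \mathsf N\Big(0,\ \Pi\sum_{t=-\infty}^{\infty}\mathsf{Cov}\{\phi(Z_0),\phi(Z_t)\}\,\Pi\Big).$$

The endpoint $\beta=2+1/(2s)$ is covered because of the logarithmic gain in (1.1). The first term of $G_j$ contributes unless $\mathsf E[Y\dot u(R^0)\mid X_j]=0$. It has no counterpart in the covariance matrix given by CLLL, and we derive the expansion independently of theirs.

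## 5 Conclusions and extensions

Under Assumptions 1–4, root-$T$ estimation of the averaging weights depends on the investor's preferences and constraints. With short sales, the critical smoothness of the utility is $2+1/(2s)$. Without them, no finite $s$ restores the root-$T$ rate.

The lower bounds remain valid in any larger model, including models with strongly mixing data. The upper bounds use bounded returns, absolute regularity and known smoothness constants. The estimator is designed to establish attainable rates, and we make no claim about its finite-sample performance. Diverging $n$ or $J$ is not treated.

## A Assumptions

**ASSUMPTION 1.** The utility $u:\mathbb R\to\mathbb R$ is differentiable, and all difference quotients of $\dot u$ lie in a compact subset of $(-\infty,0)$. Every such $u$ is said to have smoothness $2$. It has smoothness $\beta\in(2,3]$ if, in addition, $\ddot u$ exists and is $(\beta-2)$-Hölder.

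**ASSUMPTION 2.** The process $\{Z_t\}$ is strictly stationary and absolutely regular, with coefficient at most $Le^{-k/L}$ at lag $k$. Moreover $\|\mathbf R\|\le L$, $f_j\le L$, and $(X_{j0},X_{jk})$ has a density bounded by $L$ for every $k\ge1$.

**ASSUMPTION 3.** For every $j$ and $x\in[0,1]$, $f_j(x)\mathsf E[YY^\top\mid X_j=x]\succeq I/L$ and $\|w_j(x)\|\le L$. For every $w$, $\psi_j(w,\cdot)$ has $C^s[0,1]$ norm at most $L(1+\|w\|)$.

**ASSUMPTION 4.** $\mathsf E(v^\top r)^2\ge\|v\|^2/L$ whenever $\sum_jv_j=0$.

Assumption 1 covers quadratic utility. It also covers CARA and CRRA utilities continued quadratically outside a compact range of wealth. Assumption 3 places the smoothness on the first-order condition, because a constrained $w_j$ generally has kinks. Assumption 4 is a uniform version of the non-singularity condition in Theorem 4.1 of CLLL. Together the assumptions make $Q_j(\cdot,x)$ strongly concave, and $U$ strongly concave on $\mathcal A$. In particular, $a_0$ is unique and $\|a_0\|\le C_0$ for some constant $C_0$.

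## B Proofs of the theoretical results

The positive constants $c$ and $C$ do not depend on $T$ and may differ between occurrences.

### B.1 The lower bounds

In this subsection $h=(\log T/T)^{1/(2s+1)}$ and $\rho=h^s$. Thus $Th\rho^2=\log T$ and $\varepsilon_T=\rho/\log T$. We put $\alpha=1$ in setting (i) and $\alpha=\beta-1$ in setting (ii).

*A family of markets.* Let the $Z_t$ be i.i.d., with $\mathbf X$ uniform, $R_n=1$ and $Y=SVe_\iota$. The index $\iota$ is uniform on $\{1,\dots,n-1\}$, and $V$ has a fixed smooth density supported in $[1/4,1/2]$. These two variables are independent of each other and of $(\mathbf X,S)$. The sign $S=\pm1$ satisfies
$$\mathsf E[S\mid\mathbf X]=\mu_1(X_1)+\Xi,\qquad \Xi=\sum_{j\ge2}\{\mu_j(X_j)-\bar\mu\}.$$
The functions $\mu_1$ and $\mu_2=\dots=\mu_J$ belong to $C^s$ and have a common integral $\bar\mu$. They are small enough that $|\mathsf E[S\mid\mathbf X]|\le1/2$. Then $\mathsf E[S\mid X_j]=\mu_j(X_j)$.

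Put $\bar u(w)=\mathsf E\,u(1+wV)$ and
$$q(w,y)=\tfrac12(1+y)\bar u(w)+\tfrac12(1-y)\bar u(-w).$$
Dots on $q$ denote derivatives in $w$. Near the origin, $\dot q(w,y)=0$ is equivalent to
$$y=M(w):=\frac{\bar u'(-w)-\bar u'(w)}{\bar u'(-w)+\bar u'(w)}.$$
By Assumption 1, $M$ is odd, increasing and bi-Lipschitz near zero. Let $W$ be its inverse. Both functions are smooth near zero, except possibly at zero itself in setting (ii). With $p_0=\bar u'(0)>0$ and $p=M'(0)>0$,
$$\dot q(w,y)=p_0(y-pw)+o(|w|+|y|). \tag{B.1}$$
In setting (i) the remainder is $O(w^2+y^2)$.

Given $X_j=x$, the expected utility of a position is the average of $q(\cdot,\mu_j(x))$ over its coordinates. Hence every coordinate of $w_j(x)$ equals $\mathsf w(\mu_j(x))$, where $\mathsf w=W_+$ in setting (i) and $\mathsf w=W$ in setting (ii).

The coordinates of $\psi_j$ are affine in $\mu_j(x)$, with coefficients $O(1+\|w\|)$. So Assumptions 2 and 3 hold for large $L$ when the $\mu_j$ are bounded in $C^s$. For $\sum_jv_j=0$, independence gives
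$$\mathsf E(v^\top r)^2\ge \mathsf EV^2\,\mathsf{Var}\{\mathsf w(\mu_2(X_2))\}\,\|v\|^2/J .$$
This variance is bounded below in all our constructions, so Assumption 4 holds too.

By symmetry and uniqueness, $a_0$ gives a weight $\tau$ to the first variable and equal weights to the others. We therefore regard $U$ as a function of $\tau$. With $\tilde w=(J-1)^{-1}\sum_{j\ge2}\mathsf w(\mu_j(X_j))$,
$$U'(\tau)=\int_0^1H(\mu_1(x),\tau)\,dx,\qquad H(y,\tau)=\mathsf E\big[\{\mathsf w(y)-\tilde w\}\,\dot q\big(\tau \mathsf w(y)+(1-\tau)\tilde w,\ y+\Xi\big)\big].$$
The difference quotients of $U'$ lie in $[-C,-c]$, and $H$ is Lipschitz in $y$. Consequently the optimal $\tau$ is a Lipschitz function of $\mu_1\in L^1$.

*Perturbations.* Let $\mu_1$ equal a constant $y_0$ on a fixed interval $I$. Divide $I$ into $\lceil|I|/h\rceil$ cells of equal length $h'$, with left endpoints $x_i$. Fix a nonzero smooth function $\varphi$, supported in $(0,1)$ and antisymmetric about $1/2$, with $|\varphi|\le1$. We add to $\mu_1$ the function
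$$\delta(x)=\rho\sum_i\theta_i\,\varphi\{(x-x_i)/h'\},\qquad|\theta_i|\le1 .$$
It has integral zero, and its $C^s$ norm can be made as small as we wish by scaling $\varphi$. By antisymmetry, the perturbed objective $U_\delta$ satisfies
$$U_\delta'(\tau)-U'(\tau)=\tfrac12\int_I\Delta(\delta(x))\,dx,\qquad \Delta(y)=H(y_0+y,\tau)+H(y_0-y,\tau)-2H(y_0,\tau). \tag{B.2}$$

**LEMMA B.1.** *Let $1\le\alpha<2$. There are two finitely supported priors on $(\theta_i)$, and numbers $d_0,d_1$ with $d_1-d_0\ge c\varepsilon_T^\alpha$, such that $\int|\delta|^\alpha$ has mean $d_i$ and standard deviation $o(\varepsilon_T^\alpha)$ under prior $i$. The total variation distance between the two mixture laws of the sample tends to zero, uniformly in the unperturbed market.*

PROOF. Let $E_k$ be the error of best uniform approximation to $|\theta|^\alpha$ on $[-1,1]$ by polynomials of degree $k$. By Bernstein (1938), $k^\alpha E_k$ has a positive limit. By Chebyshev alternation and duality, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int|\theta|^\alpha d(\nu_1-\nu_0)=2E_k$.

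Take $k=\lceil8\log T\rceil$ and draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$. The two means of $\int|\delta|^\alpha$ differ by at least $c(\rho/k)^\alpha$, and the standard deviations are $O(\rho^\alpha\sqrt h)$.

Now condition on the conditioning variables. Let $y_t$ be the unperturbed conditional mean of $S_t$, and put $S_t^*=S_t/(1+y_tS_t)$. In the unperturbed market these variables are independent and centred, with variance at most $2$. The likelihood ratio is $\prod_t\{1+\delta(X_{1,t-1})S_t^*\}$, so both mixtures factorise over the cells.

Expand the product in a cell containing $N_i$ observations. Terms indexed by distinct subsets are orthogonal, and terms of order at most $k$ agree under the two priors. The squared total variation distance in the cell is therefore at most $\sum_{l>k}\binom{N_i}{l}(2\rho^2)^l$. Since $\mathsf E\binom{N_i}l\le(Th)^l/l!$, its expectation is at most
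$$\sum_{l>k}\frac{(2\log T)^l}{l!}\le e^{-k}T^{2e}\le T^{-2}.$$
Summing the distances over the $O(1/h)$ cells proves the claim. ∎

We use the lemma through the usual reduction to testing. Suppose that, with probability tending to one, a parameter lies at least $c\varepsilon_T^\alpha$ above some number under one prior and at least $c\varepsilon_T^\alpha$ below it under the other. Comparing an estimator with that number gives a test. So every estimator errs by at least $c\varepsilon_T^\alpha$, with probability at least $1/2-o(1)$, at some law in the supports.

PROOF OF THEOREM 3.1. To prepare for Theorem 3.2, we work near a family of markets. In each setting we specify a base market and add to $\mu_1$ a function $\gamma\in C^s[0,1]$ that vanishes outside $[0,1/4]$ and has integral zero. Write $\tau(\gamma)$ for the optimal weight. We also specify a level $y(\tau)$ and a small $\eta_0>0$. Call $\gamma$ *critical* if $\|\gamma\|_{C^s}<\eta_0$ and the resulting $\mu_1$ equals $y(\tau(\gamma))$ on an open interval $I\subset(0,1/4)$. In both settings $\gamma=0$ will be critical.

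*Part (i).* Choose a nonzero smooth $\omega$ that vanishes on $[0,1/4]$ and has integral zero. The base market has $\mu_1=\lambda\vartheta\omega$ and $\mu_2=\vartheta\omega$, where $\vartheta>0$ is small. The level is $y(\tau)=0$. Put
$$k_1=\int\omega_+,\qquad k_2=\int\omega_+^2,\qquad k_3=k_1^2+\frac{k_2-k_1^2}{J-1},$$
so that $0<k_1^2<k_3\le k_2$. By (B.1), for $\tau\in[0,1]$,
$$U'(\tau)=\frac{p_0\vartheta^2}{p}\big\{(1-\tau)(\lambda^2k_2+k_3)-k_2-(1-2\tau)\lambda k_1^2\big\}+O(\vartheta^3).$$
Fix $\lambda<1$ close to one. The expression in braces is then positive at $\tau=0$ and negative at $\tau=1/2$. Thus $\tau(0)$ converges to a point of $(0,1/2)$ as $\vartheta\to0$.

Since $\mathsf w(y)=y_+/p+O(y^2)$, we have $\Delta(y)=\Theta|y|+O(y^2)$, where
$$\Theta=\frac1p\,\mathsf E\big[\dot q((1-\tau)\tilde w,\Xi)-\tau\tilde w\,\ddot q((1-\tau)\tilde w,\Xi)\big]=-\frac{p_0}p(1-2\tau)k_1\vartheta+O(\vartheta^2).$$
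The same calculation for the objective itself gives
$$U_\delta(\tau)-U(\tau)=\tfrac12\Theta_U\int|\delta|+O(\rho^2),\qquad \Theta_U=-\frac{p_0}p\tau(1-\tau)k_1\vartheta+O(\vartheta^2).$$
Choose $\vartheta$, and then $\eta_0$, so small that $\Theta$ and $\Theta_U$ are nonzero at $\tau(\gamma)$ for every critical $\gamma$.

The maximiser of $U_\delta$ is within $O(\rho)$ of $\tau(\gamma)$, and on that range $U_\delta''=U''(\tau(\gamma))+O(\rho)$. By (B.2), for some $\Theta'\ne0$ that does not depend on $T$ or $\delta$,
$$\tau(\gamma+\delta)=\tau(\gamma)+\Theta'\int|\delta|^\alpha+o(\varepsilon_T^\alpha), \tag{B.3}$$
uniformly in $(\theta_i)$. Likewise $\max U_\delta=\max U+\frac12\Theta_U\int|\delta|+O(\rho^2)$. Lemma B.1, applied at $\gamma=0$, proves both assertions.

*Part (ii), the term $\varepsilon_T^\alpha$.* We may assume $\alpha<2$, since otherwise this term is $o(T^{-1/2})$. Choose a nonincreasing $\omega\in C^s$ with $\int\omega\ne0$ such that:

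* $\omega=J-1$ on $[0,1/4]$ and $\omega=-1$ on $[3/4,1]$;
* $\omega(x)=-1+(3/4-x)^{s+1}$ immediately to the left of $3/4$;
* $\omega(x)=(x_0-x)^{2s+1}$ near its only zero $x_0$.

The base market has $\mu_j=M(\vartheta\omega)$ for all $j$. This function belongs to $C^s$, because $M$ is a smooth function of $(w,w_+^\alpha,w_-^\alpha)$ and $\omega_\pm^\alpha\in C^s$. The marginal portfolios are $\vartheta\omega$, and $\tau(0)=1/J$. They remain in $C^s$ under our perturbations, which act where $W$ is smooth.

Take $y(\tau)=M\{(1-\tau)\vartheta/\tau\}$, so that $\gamma=0$ is critical. Fix any critical $\gamma$, and write $\tau=\tau(\gamma)$ and $y_0=y(\tau)$. When $X_1\in I$, the averaged position is
$$z_0=\tau W(y_0)+(1-\tau)\tilde w=(1-\tau)(\vartheta+\tilde w)\ge0 .$$
The choice of $\omega$ gives
$$P(z_0=0)=4^{1-J},\qquad P(0<z_0\le z)\le Cz^{1/(s+1)}. \tag{B.4}$$
On $\{z_0=0\}$ we have $W(y_0)-\tilde w=\vartheta/\tau$, and $y_0+\Xi$ equals the constant
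$$y_*=y(\tau)+(J-1)\{M(-\vartheta)-\bar\mu\}.$$
At $\tau=1/J$ this constant is $-(J-1)p\vartheta\int\omega+o(\vartheta)$. We choose $\vartheta$, and then $\eta_0$, so that $y_*\neq0$ for every critical $\gamma$.

By (3.1), near $w=0$ the function $\dot q(w,y)$ is the sum of a smooth function and
$$\kappa'(y-\operatorname{sgn}w)|w|^\alpha,\qquad\kappa'=\tfrac12\kappa\beta\,\mathsf EV^\beta .$$
The smooth part contributes $O(y^2)$ to $\Delta(y)$. For the other part, we bound the second difference of the integrand of $H$ on three events.

* On $\{z_0=0\}$, the position at $y_0\pm y$ is $\pm\tau W'(y_0)y+O(y^2)$. The second difference is $2\kappa'(\vartheta/\tau)y_*|\tau W'(y_0)y|^\alpha+O(|y|^{\alpha+1})$.
* On $\{0<z_0\le|y|^{1/2}\}$, it is $O(|y|^\alpha)$. Indeed, the integrand is Lipschitz, with an $(\alpha-1)$-Hölder derivative if $\alpha>1$.
* On $\{z_0>|y|^{1/2}\}$, the second derivative is $O(|y|^{(\alpha-2)/2})$, so the second difference is $O(|y|^{1+\alpha/2})$.

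Together with (B.4), this gives constants $\Theta\ne0$ and $c_1>0$ such that
$$\Delta(y)=\Theta|y|^\alpha+O(|y|^{\alpha+c_1}). \tag{B.5}$$

Suppose first that $\alpha>1$. Then $\ddot q$ is $(\alpha-1)$-Hölder, so $U_\delta''=U''(\tau(\gamma))+O(\rho^{\alpha-1})$ within $O(\rho)$ of $\tau(\gamma)$. Equations (B.2) and (B.5) again give (B.3), and Lemma B.1 applies.

Suppose next that $\alpha=1$, and take $\gamma=0$. Let $\bar\delta$ be a perturbation with all $\theta_i$ equal and $\int|\bar\delta|=(d_0+d_1)/2$. Add it to each of $\mu_2,\dots,\mu_J$. This does not change $\bar\mu$, and it changes the marginal portfolios only where they are close to $(J-1)\vartheta$. So (B.4) and (B.5) still hold at $\tau=1/J$, with the same $\Theta$. By symmetry, $U_\delta'(1/J)=0$ when $\delta=\bar\delta$. Hence
$$U_\delta'(1/J)=\tfrac12\Theta\Big(\int|\delta|-\frac{d_0+d_1}2\Big)+o(\varepsilon_T).$$
Since $U_\delta'$ is decreasing and Lipschitz, the two priors place the optimal weight on opposite sides of $1/J$, at distance at least $c\varepsilon_T$, with probability tending to one. Lemma B.1 applies once more.

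*Part (ii), the term $T^{-1/2}$.* Take $\mu_1=\vartheta(2+\lambda\cos2\pi x)$ and $\mu_2=\vartheta(2+\cos2\pi x)$, with $0\le\lambda\le1$. At $\lambda=1$ the optimal weight is $1/J$. At $\lambda=0$, (B.1) gives
$$U'(1/J)=-\frac{p_0}{pJ}\,\mathsf E\,\Xi^2+o(\vartheta^2)<0$$
for small $\vartheta$, so the optimal weight is smaller. Divide the range of $\lambda$ into $\lceil C\sqrt T\rceil$ equal steps. Across some step the weight changes by at least $cT^{-1/2}$. The Kullback–Leibler divergence between the corresponding sample laws is $O(C^{-2})$, so their total variation distance is at most $1/3$ for large $C$. The two-point testing bound completes the proof. ∎

PROOF OF THEOREM 3.2. We first show that the lower bound holds in every $C^s$ neighbourhood of a critical $\gamma$, using only critical alternatives. Split its interval $I$ into two halves and place $\delta$ in the first, with $\varphi$ small. Then (B.3) holds. In setting (i), $\gamma+\delta$ is still critical.

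In setting (ii) the required level has moved by $O(\rho^\alpha)$, and we restore it in the second half. Fix $\alpha'\in(1,\alpha)$. Take a smooth compactly supported function with integral zero that equals one on an interval. Rescale its argument to obtain a function $\chi_T$ supported in an interval of length $h^{\alpha'}$ in the second half. For small real $v$,
$$\big|y\{\tau(\gamma+\delta+v\chi_T)\}-y\{\tau(\gamma)\}\big|\le C\rho^\alpha+C|v|h^{\alpha'} .$$
By the intermediate value theorem, some $v=O(\rho^\alpha)$ satisfies
$$y\{\tau(\gamma)\}+v=y\{\tau(\gamma+\delta+v\chi_T)\}.$$
The correction $v\chi_T$ has $C^s$ norm $O(\rho^{\alpha-\alpha'})=o(1)$, so $\gamma+\delta+v\chi_T$ is critical and lies in the given neighbourhood. The correction changes $\tau$ by $O(\rho^\alpha h^{\alpha'})=o(\varepsilon_T^\alpha)$. It changes the sample law by a Kullback–Leibler divergence of at most
$$CT\rho^{2\alpha}h^{\alpha'}\le CT(\log T/T)^{\alpha'}\to0 .$$
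Thus, in either setting, every estimator errs by at least $c\varepsilon_T^\alpha$ with probability at least $1/2-o(1)$ at some critical point of the neighbourhood.

Let $\mathcal M$ be the closure of the critical set in $C^s$. It is a complete metric space, and its markets belong to $\mathcal P$. Write $\tilde\tau_T$ for the first coordinate of $\tilde a_T$, and define
$$\mathcal M_k=\big\{\gamma\in\mathcal M:\ P_\gamma\big(\sqrt T|\tilde\tau_T-\tau(\gamma)|>k\big)\le1/4\ \text{ for all }T\ge k\big\}.$$
Each $\mathcal M_k$ is closed, because $\tau(\gamma)$ is continuous and the law of each finite sample is continuous in total variation.

If the theorem were false, these sets would cover $\mathcal M$. By Baire's theorem, one of them would contain a relative neighbourhood of a critical point. This contradicts the local lower bound, since $\alpha<1+1/(2s)$ implies $\sqrt T\varepsilon_T^\alpha\to\infty$. ∎

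### B.2 The upper bounds

We return to the notation of Section 4. By the coupling lemma of Berbee (1979), a block can be replaced by a copy that is independent of the preceding blocks. The probability that the copy differs is at most the absolute regularity coefficient of the gap. We may therefore treat our $m+3$ blocks as independent, at a cost $o(1)$ in probability, uniformly over $\mathcal P$.

**LEMMA B.2.** *(a) Let $|F|\le F_0$, and let $F$ vanish unless $X_j$ lies in an interval of length $h'\le1$. Then $\mathsf{Var}(\mathbb E_BF)\le CF_0^2h'/|B|$. If $h'\ge T^{-3/5}/2$, then for every fixed $k$ and all large $T$,*
$$P\big(|\mathbb E_{B_0}F-\mathsf EF|>C_kF_0\sqrt{h'\log T/N}\big)\le T^{-k}.$$

*(b) If the random function $F$ is independent of the block $B$, then*
$$\mathsf E\Big(\mathbb E_BF-\int F\,dP\Big)^2\le \frac C{|B|}\sup_z\mathsf EF(z)^2 .$$

PROOF. In (a), the covariance at lag $l\ge1$ is at most $CF_0^2\min(h'^2,e^{-l/L})$ in absolute value. These bounds sum to at most $CF_0^2h'$. For the tail bound, cut $B_0$ into pieces of length $\lceil\log^2T\rceil$, and couple the odd and even pieces separately. Bernstein's inequality gives the deviation $C_kF_0(\sqrt{h'\log T/N}+\log^3T/N)$, in which the first term dominates.

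In (b), the function $(z,z')\mapsto\mathsf EF(z)F(z')$ is bounded by $\sup_z\mathsf EF(z)^2$. Integrate it against the difference between the law of $(Z_0,Z_l)$ and the product law, and sum over $l$. ∎

PROOF OF THEOREM 4.1. All bounds in this proof are uniform over $\mathcal P$. The kernels satisfy $\int|K_l(x,x')|dx\le C$ and $\int|K_*(x,x')|dx\le C$. On bounded subsets of $C^s$, their uniform approximation errors are $O(\rho2^{-sl})$ and $O(T^{-3/5})$, respectively.

*The preliminary estimates.* Apply Lemma B.2(a) to the basis functions in each cell and to grids of polynomial size in $w$ and $a$. Lipschitz continuity extends the bounds between grid points. We obtain an event of probability $1-o(1)$ on which, uniformly in $j$, $x$ and $\|w\|\le L+1$,
$$\nabla_w\bar Q_j-\psi_j=O(\rho),\qquad \nabla_w\tilde Q_j-\psi_j=o(1), \tag{B.6}$$
$$\mathbb E_{B_0}K_*(x,X_j)\le C,\qquad \mathbb E_{B_0}[K_*(x,X_j)YY^\top]\succeq I/(2L). \tag{B.7}$$
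On the same event, $\mathbb E_{B_0}[r\dot u(R_n+a^\top r)]-\Psi(a)=O(\rho)$ for $\|a\|\le C_0$. Applying the lemma to increments, we may also require that, for $\|w-w'\|\le C\rho$,
$$(\nabla_w\tilde Q_j-\psi_j)(w,x)-(\nabla_w\tilde Q_j-\psi_j)(w',x)=O\Big(T^{-3/5}+\rho\sqrt{T^{3/5}\log T/N}\Big)=o(T^{-1/2}). \tag{B.8}$$
From now on we condition on a realisation of $B_0$ in this event.

Strong concavity and the definition of $\bar w_j$ give
$$c\|\bar w_j-w_j\|^2\le Q_j(w_j,x)-Q_j(\bar w_j,x)\le C\rho\|\bar w_j-w_j\|. \tag{B.9}$$
So $\bar w_j-w_j=O(\rho)$ uniformly. The same argument then gives $\|\bar a-a_0\|\le C_1\rho$ for a constant $C_1$. Also $\xi_j(x)=O(\rho)$ by (B.6).

*The reduction.* Since $K_*\ge0$, (B.7) makes $\tilde Q_j(\cdot,x)$ uniformly strongly concave. Hence $\Gamma_{jx}$ is uniformly Lipschitz. If $\alpha>1$, then $\Gamma_{jx}$ is a translate of the inverse of $-\nabla_w\tilde Q_j$, and its derivative $(-\nabla_w^2\tilde Q_j)^{-1}$ is uniformly $(\alpha-1)$-Hölder.

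The first-order condition for $w_j(x)$ shows that $w_j(x)=\Gamma_{jx}(\xi^*)$, where
$$\xi^*=(\psi_j-\nabla_w\tilde Q_j)(w_j(x),x)+\nabla_w\tilde Q_j(\bar w_j(x),x)-\bar\psi_j(x).$$
By (B.8), $\xi^*-\xi_j(x)=o(T^{-1/2})$. Put $\zeta=(\xi_1(X_1),\dots,\xi_J(X_J),b)$. Uniformly in $Z$ and $\|b\|\le2C_1\rho$, it follows that
$$g_Z(\zeta)=r\dot u\{R_n+(\bar a+b)^\top r\}+o(T^{-1/2}). \tag{B.10}$$

The functions $g_Z$ are uniformly bounded and Lipschitz, with uniformly $(\alpha-1)$-Hölder derivatives if $\alpha>1$. Consequently
$$\|g_Z^\sigma-g_Z\|_\infty\le C\sigma^\alpha,\qquad\|Dg_Z^\sigma\|_\infty\le C,\qquad\|D^kg_Z^\sigma\|_\infty\le C\sigma^{\alpha-k}\quad(k\ge2). \tag{B.11}$$
The first two bounds and the case $k=2$ follow directly from the convolution. For larger $k$ we use Bernstein's inequality for band-limited functions: each derivative in a unit direction multiplies the supremum by at most $1/\sigma$. In particular, $C$ does not depend on $k$, and $g_Z^\sigma$ equals its Taylor series.

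*The bias of (4.1).* Hold $Z$ fixed and put $\zeta_l=\mathsf E\zeta^i_l$. The kernel approximation, Lemma B.2(a) and the inequality $m/(Nh)\le\rho^2$ give
$$\sum_{l\ge1}\zeta_l=\zeta,\qquad\|\zeta_l\|\le C\rho4^{-l},\qquad\mathsf E\|\zeta^i_l\|^2\le C\rho^22^l . \tag{B.12}$$
Similarly, $\mathsf E\zeta'=\zeta+O(T^{-3/5})$ and $\mathsf E\|\zeta'\|^2=o(1)$.

By independence, the expectation of the summand in (4.1) is, up to $O(T^{-3/5})$, the Taylor series of $g^\sigma_Z(\sum_l\zeta_l)$ with some terms removed. Every removed term has $k\ge2$ and $l_1+\dots+l_k>m$. Their total size is at most
$$C\sigma^\alpha2^{-m}\sum_{k\ge2}\frac1{k!}\Big(\sigma^{-1}\sum_l2^l\|\zeta_l\|\Big)^k\le C\sigma^\alpha2^{-m}e^{Cm/A}.$$
Here and below, the constant in the exponent does not depend on $A$ or $\eta$. Choose $A$ so that $e^{C/A}\le\sqrt2$. By (B.10) and (B.11),
$$\sup_{a\in\mathcal B}\|\mathsf E\hat\Psi(a)-\Psi(a)\|=O(\sigma^\alpha)+o(T^{-1/2}). \tag{B.13}$$

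*The fluctuation of (4.1).* Fix $k\ge2$ and $(l_1,\dots,l_k)$. Write $b=\sum_j(b_j/\rho)\rho e_j$. By multilinearity, the corresponding term is a sum of at most $(J+1)^k$ statistics
$$\mathcal S=\mathbb E_{B''}D^kg_Z^\sigma(0)[V_1(\mathbf X),\dots,V_k(\mathbf X)],$$
with coefficients bounded by $C^k$. The statistics do not depend on $b$. Each $V_i$ is deterministic or depends only on $B_i$, and its $L^2$ norm at each $\mathbf x$ is at most $C\rho2^{l_i/2}$.

Replacing $\mathbb E_{B''}$ by integration against $P$ changes $\mathcal S$ by at most $C^k\sigma^{\alpha-k}\rho^k2^{m/2}T^{-1/2}$ in $L^2$, by Lemma B.2(b). Now replace $V_1,\dots,V_k$ by their means, one at a time. The $i$-th replacement removes a centred sample mean over $B_i$ of a function $F$ that depends only on the other blocks. Since the kernels have bounded absolute integrals and $f_j\le L$, Minkowski's inequality gives
$$\sup_z\{\mathsf E\|F(z)\|^2\}^{1/2}\le C^k\sigma^{\alpha-k}\rho^{k-1}2^{m/2}.$$
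Lemma B.2(b) therefore yields
$$\|\mathcal S-\mathsf E\mathcal S\|_{L^2}\le C^k\sigma^{\alpha-k}\rho^{k-1}2^{m/2}\sqrt{m/N}.$$
There are at most $2^m$ admissible tuples. The centred terms with $k\ge2$ thus have a supremum over $\mathcal B$ whose $L^2$ norm is at most
$$\sigma^\alpha\rho^{-1}2^{3m/2}e^{Cm/A}\sqrt{m/N}\le C\sigma^{\alpha-1}4^mN^{-1/2}. \tag{B.14}$$
For small $\eta$, this is $o(\varepsilon_T)$ if $\alpha=1$ and $o(T^{-1/2})$ if $\alpha>1$.

The terms with $k\le1$ involve only $B'$ and $B''$. The same argument bounds their fluctuation by $CT^{-1/2}$. With (B.13), we conclude that
$$\sup_{\mathcal B}\|\hat\Psi-\Psi\|=O_P(T^{-1/2}+\sigma^\alpha). \tag{B.15}$$

*From the gradient to the weights.* For $v\in\mathbb R^J$, let $a_v$ maximise $U(a)+v^\top a$ over $\mathcal A$. Given $a\in\mathcal A$, put $a'=\mathrm{Proj}_{\mathcal A}(a+\Psi(a)+v)$ and $e=a-a'$. Adding the variational inequalities for $a'$ and $a_v$ gives
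$$\langle e+\Psi(a)-\Psi(a_v),\ a_v-a+e\rangle\le0 .$$
Strong concavity and the Lipschitz continuity of $\Psi$ imply $\|a-a_v\|\le C\|e\|$. Also $e=0$ at $a=a_v$, and the projection is nonexpansive. By the definition of $\hat a$,
$$\|\hat a-a_v\|\le C\sup_{\mathcal B}\|\hat\Psi-\Psi-v\|\qquad\text{whenever }a_v\in\mathcal B. \tag{B.16}$$
Taking $v=0$ proves the first assertion.

To estimate $U^*$, replace $r(\xi)\dot u(\cdot)$ by $u(\cdot)$ in the definition of $g_Z$. The proof of (B.15) applies to the resulting estimator $\hat U$, so $\hat U(\hat a)$ has the required rate. Finally, $\mathbb E_{B''}u(R_n+\bar w_j(X_j)^\top Y)$ estimates $\mathsf E\,u(R_n+r_j)$ with conditional variance $O(1/T)$. By (B.9), its conditional bias is $O(\rho^2)=o(T^{-1/2})$. ∎

PROOF OF THEOREM 4.2. The bounds (B.6)–(B.16) hold for either choice of $N$. Since $\alpha\ge1+1/(2s)$ and $N=\lfloor T/\log T\rfloor$,
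$$\sqrt T\sigma^\alpha\le C(\log T)^{-1/(2s)}\to0 .$$
By (B.13) and (B.14), only the centred terms with $k=0$ and $k=1$ in (4.1) contribute at order $T^{-1/2}$.

For $k=0$, we have $g^\sigma_Z(0)=r\dot u(R^0)+o(1)$ uniformly. By Lemma B.2(b), the contribution is
$$\mathbb E_{B''}[r\dot u(R^0)-\Psi(a_0)]+o_P(T^{-1/2}).$$

For $k=1$, replacing $\mathbb E_{B''}$ by integration costs $o_P(T^{-1/2})$ uniformly over $\mathcal B$, because $\mathsf E\|\zeta'\|^2=o(1)$ and the term is affine in $b$. What remains is the centred mean over $B'$ of
$$F(Z')=\sum_j\int D_{\xi_j}g_Z^\sigma(0)\,K_*(X_j,X_j')\,Y'\dot u\big(R_n'+\bar w_j(X_j)^\top Y'\big)\,dP(Z).$$
The difference $\nabla_w\tilde Q_j-\psi_j$ tends to zero uniformly by (B.6), and its derivative in $w$ is uniformly Hölder. That derivative therefore also tends to zero, uniformly on $\|w\|\le L+1/2$. Since $\Gamma_{jx}(0)=w_j(x)+O(\rho)$, the chain rule gives
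$$D_{\xi_j}g_Z^\sigma(0)=G_j\{f_j(X_j)\Lambda_j(X_j)\}^{-1}+o(1)$$
uniformly. Moreover, $w_j$ is Lipschitz by Assumption 3 and strong concavity. Hence, uniformly in $Z$,
$$F(Z)=\sum_jA_{jT}(X_j)\,Y\dot u(R_n+r_j)+o(1),$$
where $A_{jT}$ averages the bounded function $\mathsf E[G_j\mid X_j=x]\Lambda_j(x)^{-1}$ over the cells of $K_*$.

The uniform remainder is negligible by Lemma B.2(b). The cell averages converge in $L^2$ to the function being averaged. The error from replacing them by this limit has autocovariances bounded by $\min\{o(1),Ce^{-l/L}\}$, so its centred sample mean is $o_P(T^{-1/2})$. The limit of $F$ has mean zero by the marginal first-order conditions.

Now average the two versions of (4.1). Since $B'\cup B''$ contains $T-o(T)$ observations,
$$\sup_{\mathcal B}\|\hat\Psi-\Psi-\bar\phi\|=o_P(T^{-1/2}),\qquad\bar\phi=\frac1T\sum_{t=1}^T\phi(Z_t).$$
The implicit function theorem gives $a_v=a_0+\Pi v+o(\|v\|)$. In particular, $a_{\bar\phi}\in\mathcal B$ with probability tending to one. Taking $v=\bar\phi$ in (B.16) proves the expansion. The limit law follows from the central limit theorem for bounded, stationary, geometrically mixing sequences. ∎
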